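# Near Bayes-Optimal Budgets for Pairwise Top-κ Selection under Arbitrary Independent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to allocate a fixed number of noisy pairwise comparisons so as to identify the $\kappa$ alternatives with the highest Borda scores among $K$. We assume that the prior is independent across pairs and that each pair's posterior can be sampled. The priors and outcome distributions are otherwise arbitrary. We give a polynomial-time, one-step policy whose Bayesian error probability is at most $1+6\eta$ times that of the best adaptive policy with budget $B$, plus $\alpha$. For fixed tolerances $\alpha$ and $\eta$ it uses $O(B\log(2B)\log^7K)$ comparisons, uniformly over priors and subset sizes. In contrast, we exhibit a binary problem on which Knowledge Gradient policies that fall back on uniform sampling lose a factor of order $K$, even if they look arbitrarily far ahead on $(K-2)/4$ pairs at once.

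*Keywords:* Preference learning, subset selection, Bayesian sampling, approximation algorithms, noise sensitivity

## 1. Introduction

Choosing the strongest few alternatives from the results of head-to-head contests is a basic task in sport, evolutionary computation and preference elicitation. When contests are expensive, the aim is to maximise the probability of correct selection within a budget. Given a prior, the best policy solves a dynamic program over the beliefs about all $K(K-1)/2$ pairs. This program is far too large to solve directly, so practical methods choose each comparison by a myopic rule.

Groves and Branke (2019) proposed two such rules, POCBAm and the Pairwise Knowledge Gradient (PKG), and studied their consistency as the budget tends to infinity. They also found an obstacle particular to pairwise sampling. With binary outcomes, there are states in which no number of samples of any single pair can change the selection. A football team may need many good results to overtake a rival, so each of its fixtures looks worthless on its own. The value of information then gives no guidance about what to sample.

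This raises the question of whether any tractable policy can compete with the Bayes-optimal one at a finite budget. Sampling every pair $B$ times matches any policy with budget $B$, but multiplies the cost by $K(K-1)/2$. We show that a polylogarithmic factor suffices whenever the pairs are independent.

The paper makes three contributions:

1. We introduce the Pairwise Stability Gradient (PSG) policy. For every independent prior and every $\kappa$, it nearly matches the Bayes-optimal error probability with a polylogarithmic increase in budget (Theorem 1). Given posterior samplers, it runs in polynomial time.

2. We prove that, under any independent prior, the top-$\kappa$ set is stable when a small random fraction of the pairwise means is redrawn (Proposition 3).

3. We show that widening the look-ahead of Knowledge Gradient to $(K-2)/4$ pairs, with uniform sampling as the fallback, can still lose a factor of order $K$ (Proposition 5).

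Section 2 defines the problem and Section 3 reviews earlier work. Section 4 presents PSG and its guarantee, Section 5 treats look-ahead policies, and Section 6 concludes. The Appendix proves two supporting propositions.

## 2. Problem Definition

There are $K\ge2$ alternatives, and $1\le\kappa<K$. Each pair $e=\{i,j\}$, $i<j$, carries a random element

$$\omega_e=(\mu_e;\,X_{e,1},X_{e,2},\dots).$$

Here $\mu_e=\mu_{i,j}$ is the real pairwise mean, and $X_{e,n}$ is the result of the $n$th comparison of that pair. We put $\mu_{j,i}=1-\mu_{i,j}$ for binary outcomes and $\mu_{j,i}=-\mu_{i,j}$ for value-based outcomes. The Borda scores are

$$S_i=\sum_{j\ne i}\mu_{i,j}.$$

The target $\mathcal I=\mathcal I(\mu)$ is the set of the $\kappa$ alternatives with the highest scores. Ties go to the larger index, so alternatives are ordered lexicographically by their *keys* $(S_i,i)$.

We make one statistical assumption and one computational assumption.

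- **Independence.** The elements $\omega_e$ are independent under the prior.
- **Posterior sampling.** Given the observed results for a pair $e$, we can draw from the posterior of $\mu_e$. Draws and real arithmetic operations have unit cost.

The law of each $\omega_e$ is unrestricted and may differ between pairs. Examples include Bernoulli outcomes with any priors on the win probabilities, and normal outcomes with unknown means and variances. No transitivity is assumed.

A policy selects pairs sequentially, possibly at random, and then returns a $\kappa$-set. Its probability of incorrect selection, $\mathrm{PICS}$, is the probability that this set differs from $\mathcal I$, averaged over the prior. Our benchmark $\mathrm{PICS}^*(B)$ is the infimum of $\mathrm{PICS}$ over all policies making at most $B$ comparisons, with no limit on computation.

A policy's choices depend only on past results and private randomness. The $\omega_e$ therefore remain independent under every posterior.

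## 3. Related Work

### 3.1. Ranking and Selection

POCBAm adapts the threshold approximation of Chen et al. (2008), while PKG adapts the Knowledge Gradient. Frazier and Powell (2010) and Kamiński (2015) address failures of one-step look-ahead by valuing repeated samples. Proposition 3 of Groves and Branke (2019) shows that repeating one pair is insufficient. Later pairwise procedures include the allocation rule of Xiao et al. (2023) and the Thompson sampling heuristics of Li et al. (2024).

Existing guarantees mostly use other benchmarks. Heckel et al. (2019) determine the fixed-confidence complexity up to logarithms when win probabilities are bounded away from zero and one. Goldberger and Rudi (2026a) obtain asymptotic fixed-confidence optimality in latent utility models. For directly sampled alternatives, Goldberger and Rudi (2026b) attain half the best posterior error exponent. Nguyen et al. (2025) bound the Bayesian error of fixed allocations in Gaussian models.

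Closer to our benchmark, Wang and Powell (2018) give finite-budget bounds for Knowledge Gradient when the value of information is submodular. This assumption fails when individually worthless comparisons are jointly useful. Guha and Munagala (2007) approximate the optimal expected value of one selected alternative within a constant factor, for independent alternatives sampled directly. Such a bound does not control the error probability. To our knowledge, no earlier polynomial-time pairwise policy has been shown to approach $\mathrm{PICS}^*(B)$ with a polylogarithmic budget factor.

### 3.2. Query Strategies and Noise Sensitivity

The closest methods concern evaluating a Boolean function by reading uniformly random input bits without noise. Blanc et al. (2021) query the most influential bit and obtain error $O(\varepsilon)$, at a cost within a factor $\mathrm{Inf}(f)/\varepsilon^2$ of the best $\varepsilon$-error strategy. The total influence $\mathrm{Inf}(f)$ can already be of order $\sqrt K$ when one Borda score is compared with a fixed level.

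We borrow the use of noise sensitivity as a potential function from Blanc et al. (2020). We bound what an adaptive competitor can learn by the revealment argument of Schramm and Steif (2010). Proposition 3 is a top-$\kappa$ counterpart of the stability of weighted majority (Peres, 2004; for general product measures, Blais et al., 2010).

Three further ingredients are needed here. Noise rates that depend on sample counts handle arbitrary noisy observations. A monotone coupling handles scores that share comparisons. A logarithmic distance between sets avoids any polynomial dependence on $\kappa$.

## 4. Algorithm Details

### 4.1. Pairwise Stability Gradient (PSG)

Fix a benchmark budget $B\ge1$ and tolerances $0<\alpha<1$ and $0<\eta\le1/12$. Write $H_n=\sum_{l=1}^n1/l$, with $H_0=0$, and set

$$\Lambda=\log\frac4{\alpha\eta},\qquad L=\Lambda+\log K,\qquad \rho=\lceil\log_2K\rceil+1,\qquad t=\frac{\eta^2}{10^9L^3\Lambda^2}.$$

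Let $\pi$ be the current posterior and $\tau=(\tau_e)$ a vector of nonnegative rates. Draw $\mu$ from $\pi$. Form $\mu'$ by keeping each $\mu_e$ with probability $\exp(-\tau_e)$ and otherwise redrawing it from its posterior, independently across pairs. With $\mathcal I'=\mathcal I(\mu')$ and $0^0=1$, define the *instability*

$$\Phi(\pi,\tau)=\mathbb E\,\psi(|\mathcal I\triangle\mathcal I'|),\qquad \psi(x)=\sum_{r=0}^{\rho-1}\left[1-(1-2^{-r})^x\right].$$

The function $\psi$ grows logarithmically and takes values in $[0,\rho]$.

The rates are determined by the sample counts $\mathbf n=(n_e)$:

$$\tau_e(\mathbf n)=t\left(1-\frac{H_{n_e}}{H_B}\right),\qquad 0\le n_e\le B.$$

For a pair with $n_e<B$, the *stability gradient* is

$$V_e=\Phi(\pi,\tau(\mathbf n))-\Phi(\pi,\tau(\mathbf n+\mathbf 1_e)).$$

PSG samples the pair with the largest estimated $V_e$. As in POCBAm, a pair is assessed by raising its count while holding the current estimates fixed. No future outcome has to be predicted.

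For the Monte Carlo estimates, put

$$n_*=\left\lceil\frac{\rho BH_B}{\eta^2t^2}\right\rceil,\qquad M=\left\lceil(4n_*K/\alpha)^2\right\rceil .$$

> **PSG Procedure**
>
> **INPUT:** Priors, selection size $\kappa$, parameters $B,\alpha,\eta$.
>
> **INITIALISE:** $n_e=0$ for all pairs, and $N=n_*\lceil\Lambda\rceil$.
>
> **REPEAT** $N$ times, doing nothing if every $n_e=B$:
>
> 1. For each $e$ with $n_e<B$, estimate $\Phi(\pi,\tau(\mathbf n+\mathbf 1_e))$ from $M$ independent draws of $(\mu,\mu')$.
> 2. Sample a pair with the smallest estimate.
> 3. Update its posterior and count.
>
> **RETURN** the most frequent value of $\mathcal I(\mu)$ in $M$ draws from the final posterior.

### 4.2. Finite-Budget Optimality

**Theorem 1.** *Under the two assumptions of Section 2, for every $\kappa$, $B\ge1$, $0<\alpha<1$ and $0<\eta\le1/12$,*

$$\mathrm{PICS}(\mathrm{PSG})\le(1+6\eta)\,\mathrm{PICS}^*(B)+\alpha .$$

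*PSG makes at most*

$$C\,\eta^{-6}\Lambda^5L^7\,B\log(2B)$$

*comparisons, where $C$ is an absolute constant. Its running time is polynomial in $K$, $B$, $1/\alpha$ and $1/\eta$.*

The number of comparisons depends only polylogarithmically on $1/\alpha$, so the guarantee remains informative when the optimal error is very small.

The proof has two parts. While some stability gradient is large, the instability falls quickly. When all gradients are small, no policy with budget $B$ does much better than selecting the posterior mode.

For a given state, write

$$\varepsilon=1-\max_J\mathbb P(\mathcal I=J),\qquad V=\max_{e:\,n_e<B}V_e,$$

with $V=0$ if every $n_e=B$. The letter $J$ always denotes a $\kappa$-set. In Propositions 1–4, probabilities are conditional on the current state.

Let $R_r$ be an independent random set containing each alternative independently with probability $2^{-r}$. For a fixed set $R$, let $g^R$ be the unit coordinate vector indexed by the label $\mathcal I\cap R$. We use its Efron–Stein decomposition (O'Donnell, 2014, Chapter 8):

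$$g^R=\sum_Fg^R_F .$$

Here $F$ ranges over sets of pairs. The component $g_F^R$ depends only on $(\omega_e)_{e\in F}$ and has mean zero in each of these coordinates. Distinct components are orthogonal.

Let $w_r(F)$ be the average of $\|g^R_F\|_2^2$ over $R=R_r$, so that $\sum_Fw_r(F)=1$. Averaging over the redraws multiplies $g_F^R$ by $\exp(-\tau(F))$, where $\tau(F)=\sum_{e\in F}\tau_e$. Consequently

$$\Phi(\pi,\tau)=\sum_{r=0}^{\rho-1}\mathbb P(\mathcal I\cap R_r\ne\mathcal I'\cap R_r)=\sum_{r=0}^{\rho-1}\sum_F\bigl(1-\exp(-\tau(F))\bigr)w_r(F).\tag{4.2.1}$$

**Proposition 1.** *The instability satisfies $0\le\Phi\le2\rho\varepsilon$. Sampling $e$ reduces $\Phi(\pi,\tau(\mathbf n))$ by at least $V_e$ in expectation. For each $r<\rho$ and each pair with $n_e<B$,*

$$V_e\ge\frac{t}{H_B(n_e+1)}\sum_{F\ni e}\exp(-t|F|)\,w_r(F).\tag{4.2.2}$$

*Proof.* Each of $\mathcal I$ and $\mathcal I'$ differs from the posterior mode with probability $\varepsilon$. Since $\psi(0)=0$ and $\psi\le\rho$, the first claim follows.

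Fix $\tau$ and $R$, and let $A$ be the random set of pairs that are kept. Given $A$, the two labels agree with probability $\mathbb E|\mathbb E[g^R\mid\omega_A]|^2$. After a new result $X$ is observed, the expected agreement probability is $\mathbb E|\mathbb E[g^R\mid\omega_A,X]|^2$, which is no smaller by Jensen's inequality. Thus an observation cannot increase $\Phi$ in expectation at fixed rates. Taking these rates to be $\tau(\mathbf n+\mathbf 1_e)$ proves the second claim.

Raising $n_e$ lowers $\tau_e$ by $\Delta=t/(H_B(n_e+1))$. For $F\ni e$, the coefficient in (4.2.1) then falls by

$$\exp(-\tau(F))(\exp(\Delta)-1)\ge\Delta\exp(-t|F|).$$

All other coefficients are unchanged. Keeping only the terms with the given $r$ proves (4.2.2). ∎

Now fix any *rival* policy with budget $B$. For the analysis, run it on the same sequences $X_{e,1},X_{e,2},\dots$ as PSG, with independent private randomness. Let $\hat J$ be its selection, and let $\hat\varepsilon=\mathbb P(\hat J\ne\mathcal I)$ be its error probability given the state of PSG.

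**Proposition 2.** *Let $\nu_r=\mathbb P(\mathcal I\cap R_r\ne\mathcal I'\cap R_r)$ when all rates equal $t$. For each $r<\rho$,*

$$1-\hat\varepsilon\le\max_J\mathbb P(J\cap R_r=\mathcal I\cap R_r)+2\nu_r+\frac1t\sqrt{2(\varepsilon+\hat\varepsilon)BH_BV}.$$

*Proof.* Say that the rival *opens* $e$ if it requests $X_{e,n_e+1}$, the first result that PSG has not seen. Let $\delta_e$ be the probability of this. Opening $e$ costs the rival at least $n_e+1$ comparisons, so

$$\sum_e\delta_e(n_e+1)\le B,\qquad \delta_e=0\ \text{ if }n_e=B.\tag{4.2.3}$$

Let $T$ record the rival's private randomness, its set $Q$ of opened pairs, and the whole of $\omega_e$ for each $e\in Q$. Then $T$ determines $\hat J$. Given $T$, the unopened coordinates retain their current product law.

Fix $R$, write $g=g^R$, and let $g^{(k)}=\sum_{|F|=k}g_F$ for $k\ge1$. We follow the argument of Schramm and Steif. Once $T$ is fixed, a term $g_F$ with $F\cap Q\neq\emptyset$ depends on fewer than $k$ free coordinates. The degree-$k$ components of the restricted $g^{(k)}$ are therefore exactly its terms with $F\cap Q=\emptyset$. Its conditional variance is at least the sum of their squared norms. By the law of total variance,

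$$\|\mathbb E[g^{(k)}\mid T]\|_2^2\le\sum_{|F|=k}\mathbb P(F\cap Q\ne\emptyset)\|g_F\|_2^2\le\sum_{|F|=k}\sum_{e\in F}\delta_e\|g_F\|_2^2 .$$

Let $Pg=\mathbb E[g(\mu')\mid\mu]=\mathbb Eg+\sum_{k\ge1}\exp(-tk)g^{(k)}$. The triangle inequality, Cauchy–Schwarz and $\sum_{k\ge1}\exp(-tk)\le1/t$ give

$$\|\mathbb E[Pg\mid T]-\mathbb Eg\|_2^2\le\frac1t\sum_e\delta_e\sum_{F\ni e}\exp(-t|F|)\|g_F\|_2^2.\tag{4.2.4}$$

By (4.2.2) and (4.2.3), the right side averaged over $R=R_r$ is at most $BH_BV/t^2$.

Let $G$ be the unit coordinate vector indexed by $\hat J\cap R$. Then

$$1-\hat\varepsilon\le\mathbb E\langle G,g\rangle=\langle\mathbb EG,\mathbb Eg\rangle+\mathbb E\langle G-\mathbb EG,g-Pg\rangle+\mathbb E\langle G-\mathbb EG,\mathbb E[Pg\mid T]-\mathbb Eg\rangle .$$

We bound the average of each term over $R=R_r$.

- The first averages to $\sum_J\mathbb P(\hat J=J)\,\mathbb P(J\cap R_r=\mathcal I\cap R_r)$, which is at most the stated maximum.
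- Every coordinate of $G-\mathbb EG$ lies in $[-1,1]$. The second term is therefore at most the expected $\ell_1$ distance between $g(\mu)$ and $g(\mu')$, which averages to $2\nu_r$.
- The set $\hat J$ differs from the posterior mode with probability at most $\varepsilon+\hat\varepsilon$. Hence $\|G-\mathbb EG\|_2^2\le2(\varepsilon+\hat\varepsilon)$, and Cauchy–Schwarz with (4.2.4) bounds the third term as claimed. ∎

We need a value of $r$ for which $\nu_r$ is small and the label $\mathcal I\cap R_r$ is almost as hard to guess as $\mathcal I$. The next two propositions provide one. Both hold for any independent pairwise means and are proved in the Appendix.

**Proposition 3.** *When all rates equal $t$, every $\kappa$-set $J$ satisfies*

$$\mathbb E|\mathcal I\triangle\mathcal I'|\le560\sqrt t\,L^{3/2}\,\mathbb E|\mathcal I\triangle J|+\alpha\eta/2 .$$

**Proposition 4.** *There are $r<\rho$ and a $\kappa$-set $J_0$ such that*

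$$\max_J\mathbb P(J\cap R_r=\mathcal I\cap R_r)\le1-\varepsilon+\alpha\eta,\qquad 2^{-r}\,\mathbb E|\mathcal I\triangle J_0|\le20\Lambda(\varepsilon+\alpha).$$

*Proof of Theorem 1.* In any state, take $r$ and $J_0$ from Proposition 4. A union bound gives $\nu_r\le2^{-r}\mathbb E|\mathcal I\triangle\mathcal I'|$. Proposition 3 and the choice of $t$ then give

$$2\nu_r\le22400\sqrt t\,L^{3/2}\Lambda(\varepsilon+\alpha)+\alpha\eta\le\eta\varepsilon+2\alpha\eta .$$

Substitute this into Proposition 2 and use $\sqrt{2ab}\le\eta a+b/(2\eta)$. Since $BH_B/(2\eta t^2)\le\eta n_*/(2\rho)$, we obtain

$$(1-2\eta)\varepsilon\le(1+\eta)\hat\varepsilon+3\alpha\eta+\frac{\eta n_*}{2\rho}V.\tag{4.2.5}$$

Attach a subscript $s$ to quantities after $s$ steps of PSG, and now take expectations under the prior. The sequence $x_s=\mathbb E\varepsilon_s$ is nonincreasing, because posterior probabilities are martingales. For every $s$, $\mathbb E\hat\varepsilon_s$ equals the rival's error probability, which we call $\beta$.

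Each step uses fewer than $K^2$ unbiased estimates, each with variance at most $\rho^2/M$. Their largest absolute error has expectation at most $\rho K/\sqrt M$. The chosen pair's gradient is therefore within $2\rho K/\sqrt M$ of $V_s$ in expectation. Summing Proposition 1 over $n_*$ steps gives

$$\sum_{u=s}^{s+n_*-1}\mathbb EV_u\le\mathbb E\Phi_s+\frac{2\rho n_*K}{\sqrt M}\le2\rho(x_s+\alpha).$$

Averaging (4.2.5) over these steps yields

$$(1-2\eta)\,x_{s+n_*}\le(1+\eta)\beta+4\alpha\eta+\eta x_s .$$

The contraction factor $\eta/(1-2\eta)$ is at most $1/10$. After $\lceil\Lambda\rceil$ such blocks,

$$x_N\le\frac{(1+\eta)\beta+4\alpha\eta}{1-3\eta}+10^{-\Lambda}\le(1+6\eta)\beta+\frac{4\alpha}9+\frac{\alpha}{48}.$$

The empirical distribution of the final $M$ draws of $\mathcal I$ has expected Euclidean error at most $1/\sqrt M$. Returning its mode thus adds at most $2/\sqrt M\le\alpha/2$ to the error probability. The additive terms total less than $\alpha$. Taking the infimum over rivals proves the error bound.

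The bound on $N$ follows from $\rho=O(L)$, $H_B=O(\log(2B))$ and the definition of $t$. PSG uses $O(NK^2M)$ Monte Carlo replications, each taking $O(K^2)$ operations. ∎

## 5. Comparison with Look-Ahead Policies

A natural repair of PKG is to value several pairs together. A *width-$w$ Knowledge Gradient policy* evaluates sampling plans that involve at most $w$ distinct pairs. The plans may be adaptive and of any length.

The provisional selection may maximise either the posterior probability of being correct or the posterior mean score. A plan is valued by the expected improvement in that criterion, or by the probability that the selection changes. If every plan has value zero, the policy samples a uniformly random pair, as PKG does. We allow any behaviour in other states.

**Proposition 5.** *For $K\ge6$ and $\kappa=1$, there is a binary problem with an independent prior for which $\mathrm{PICS}^*(K-2)=0$, but every width-$w$ Knowledge Gradient policy with $w\le(K-2)/4$ has $\mathrm{PICS}>1/5$ at every budget up to $K(K-1)/200$.*

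*Proof.* Put $d=K-2$ and $q=4^{-1/d}$. Let $\mu_{1,2}=1/2$ and $\mu_{1,j}=1-1/(2d)$ for $j\ge3$. Let each $\mu_{2,j}$, $j\ge3$, equal $1$ with probability $q$ and $0$ otherwise. Call these $d$ pairs *relevant*. Let the remaining means be uniform on $[1/3,2/3]$.

Then $S_1=d$, and $S_j\le2(d-1)/3+1+1/(2d)<d$ for $j\ge3$. Alternative 2 is best exactly when all relevant means equal $1$, which has probability $1/4$. Otherwise alternative 1 is best. One sample of each relevant pair settles the question.

Suppose that $u>d/2$ relevant pairs are unsampled. The posterior probability that alternative 2 is best is at most $q^u<1/2$. Its posterior mean score is at most

$$d+\tfrac12-u(1-q)\le d+\tfrac12-(1-q^u)<d.$$

Both criteria therefore select alternative 1.

While fewer than $d/4$ relevant pairs have been sampled, no permitted plan can change this selection. Posterior expectations are martingales, so every plan has value zero and the policy samples uniformly. By Markov's inequality, the probability that at least $d/4$ of at most $K(K-1)/200$ uniform samples are relevant is at most $1/25$. Outside that event the policy selects alternative 1. Its error probability is thus at least $1/4-1/25>1/5$. ∎

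A warm-up that samples every pair also costs order $K^2$. On the same problem, Theorem 1 shows that PSG reaches error $0.01$ with $O(K\log^8K)$ comparisons.

## 6. Conclusion and Future Work

For pairwise top-$\kappa$ selection with independent priors, a one-step policy comes within a polylogarithmic budget factor of Bayes-optimal performance. The result covers every subset size and outcome distribution, including binary problems on which value-of-information look-ahead stalls. Its only computational requirement on the model is posterior sampling.

The constants and logarithmic exponents are large, and we have not tested PSG empirically. It would be useful to know whether larger noise rates and fewer replications work well in practice. Two theoretical questions also remain: whether a constant budget factor is attainable in polynomial time, and which correlated priors admit a similar guarantee for general outcome distributions.

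## Appendix

Redrawing some of an alternative's pairwise means moves them in both directions, and also moves its opponents' scores. We first show that the resulting gain in its own score can be matched by a purely upward change that barely alters the distribution.

**Proposition 6.** *Let $x$ have $d\le K$ independent real coordinates. Form $x'$ by redrawing each independently with probability $t'=1-\exp(-t)$. There is a coupling with a vector $y\ge x$, coordinatewise, such that*

$$\mathbb P\Bigl(\sum_iy_i<\sum_ix_i'\Bigr)\le2K\exp(-5L)\tag{A.1}$$

*and, for every measurable set $A$,*

$$|\mathbb P(y\in A)-\mathbb P(x\in A)|\le140\sqrt t\,L^{3/2}\,\mathbb P(x\in A)+4\exp(-5L).\tag{A.2}$$

*Proof.* Draw two independent copies of each coordinate, and denote their ordered values by $a_i\le a_i+b_i$. It suffices to prove both bounds conditionally on these values. Relabel the coordinates so that $b_1\ge\dots\ge b_d\ge b_{d+1}=0$. We may write

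$$x_i=a_i+b_iz_i,\qquad x_i'=a_i+b_i(z_i\oplus f_i),$$

where the $z_i$ are fair bits and the $f_i$ are Bernoulli$(t')$, all independent.

Put $\zeta=16\sqrt{t'L}$ and $\gamma_i=\min(t',\zeta/\sqrt i)$. Independently thin each $f_i$ to a Bernoulli$(\gamma_i)$ variable $h_i\le f_i$, and define

$$y_i=a_i+b_i\max(z_i,h_i).$$

Then $y\ge x$. Summation by parts gives

$$\sum_i(y_i-x_i')=\sum_i(b_i-b_{i+1})(Y_i-W_i),\qquad Y_i=\sum_{l\le i}h_l(1-z_l),\quad W_i=\sum_{l\le i}f_l(1-2z_l).$$

For (A.1), it is enough to bound the probability that $Y_i<W_i$ for some $i$.

If $\gamma_i=t'$, then $h_l=f_l$ for all $l\le i$, so $Y_i\ge W_i$. Otherwise $256L<\zeta\sqrt i<t'i$. Put $u=\zeta\sqrt i/4$. Since $\mathbb EY_i\ge i\gamma_i/2=2u$, the Chernoff bound gives

$$\mathbb P(Y_i\le u)\le\exp(-u/4)\le\exp(-16L).$$

The sum $W_i$ has independent centred terms bounded by one, and variance $t'i$. Bernstein's inequality gives

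$$\mathbb P(W_i\ge u)\le\exp\left(-\frac{u^2}{3t'i}\right)\le\exp(-5L).$$

A union bound over $i$ proves (A.1).

The bits $\max(z_i,h_i)$ are independent with means $(1+\gamma_i)/2$. Their likelihood ratio with respect to fair bits is $\ell(z)=\prod_i(1+\gamma_i(2z_i-1))$. Set $p=5L$. Then

$$p\sum_i\gamma_i^2\le p\,\zeta^2(1+\log K)\le1280\,tL^3\le1.$$

Bonami's hypercontractive inequality states that $\|f\|_p^2\le\sum_U(p-1)^{|U|}\hat f(U)^2$ for functions of fair bits and $p\ge2$ (O'Donnell, 2014, Chapter 9). It yields

$$\|\ell-1\|_p^2\le\prod_i(1+p\gamma_i^2)-1\le2560\,tL^3\le2 .$$

By Hölder's inequality, the left side of (A.2) is at most $\|\ell-1\|_p\,\mathbb P(x\in A)^{1-1/p}$. Finally, $v^{1-1/p}\le\exp(1)\,(v+\exp(-p))$ for $v\in[0,1]$, which gives (A.2). ∎

**Proof of Proposition 3.** Let $c$ and $c'$ be the $\kappa$th largest keys under $\mu$ and $\mu'$. Let $E_j$ be the event that $j\notin\mathcal I$ but the key of $j$ under $\mu'$ exceeds $c$.

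If $c'\ge c$, then $E_j$ occurs for every $j\in\mathcal I'\setminus\mathcal I$. The pair $(\mu,\mu')$ is exchangeable and $|\mathcal I\triangle\mathcal I'|=2|\mathcal I'\setminus\mathcal I|$. Therefore

$$\mathbb E|\mathcal I\triangle\mathcal I'|\le4\sum_j\mathbb P(E_j).\tag{A.3}$$

Fix $j$ and condition on the entries of $\mu$ for pairs not involving $j$. Apply Proposition 6 to $x=(\mu_{j,i})_{i\ne j}$, and let $A$ be the set of values of $x$ for which $j\in\mathcal I$. Raising a coordinate of $x$ raises $S_j$ and lowers one other score, so $A$ is an increasing set.

Suppose that $E_j$ occurs and $\sum_i y_i\ge\sum_i x_i'$. Replacing $x$ by $y$ lifts the key of $j$ above $c$ and raises no other key. Only $\kappa-1$ keys were above $c$, so $y\in A$, whereas $x\notin A$. Since $y\ge x$ and $A$ is increasing,

$$\mathbb P(E_j)\le\mathbb P(y\in A)-\mathbb P(x\in A)+2K\exp(-5L).$$

Apply (A.2) to $A$ if $j\notin J$, and to its complement if $j\in J$. Removing the conditioning gives

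$$\mathbb P(E_j)\le140\sqrt t\,L^{3/2}\,\mathbb P(j\in\mathcal I\triangle J)+4K\exp(-5L).$$

Substitute into (A.3), and note that $16K^2\exp(-5L)\le\alpha\eta/2$. ∎

**Proof of Proposition 4.** We compare all scores with a common threshold, as POCBAm does. Choose a real $c$ with

$$\sum_i\mathbb P(S_i<c)\le K-\kappa\le\sum_i\mathbb P(S_i\le c).$$

Call $i$ *low* if $S_i<c$, or if $S_i=c$ and $i\le l$. Call it *high* otherwise. Choose $l\in\{0,\dots,K\}$ so that the expected number of low alternatives is within one of $K-\kappa$.

For a $\kappa$-set $J$, let $D^-$ count its low members and $D^+$ its high non-members. Then $|\mathbb ED^--\mathbb ED^+|\le1$. Write

$$m_J=\min(\mathbb ED^-,\mathbb ED^+),\qquad D=|\mathcal I\setminus J|=\tfrac12|\mathcal I\triangle J|.$$

If $D^+\ge D^-$, at least $\kappa$ alternatives are high. Every member of $\mathcal I$ is then high, so $D^-\le D\le D^+$. The opposite case is symmetric. Hence

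$$\min(D^-,D^+)\le D\le\max(D^-,D^+).\tag{A.4}$$

The scores are negatively associated. Indeed, each couple $(\mu_{i,j},\mu_{j,i})$ is negatively associated, since one entry is a decreasing function of the other. The property is preserved by independent unions and by taking increasing functions of disjoint sets of variables (Joag-Dev and Proschan, 1983; see Malinovsky and Rinott, 2023, for tournaments). It implies

$$\mathbb E\prod_if_i(S_i)\le\prod_i\mathbb Ef_i(S_i)$$

for nonnegative functions $f_i$ that are all increasing or all decreasing. This replaces the Slepian inequality used by Groves and Branke for normal scores. In particular, $\mathbb E\,v^{D^\pm}\le\exp((v-1)\mathbb ED^\pm)$ for every $v\ge0$. Together with (A.4), this gives, for $0<q\le1$,

$$\mathbb ED\le2m_J+1,\qquad \mathbb E(1-q)^D\le2\exp(-qm_J),\qquad \mathbb E\exp(D)\le2\exp(2m_J+2).\tag{A.5}$$

There are two cases.

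*Case 1: $\varepsilon<1/2$.* Take $r=0$ and let $J_0$ be the posterior mode. Since $R_0$ contains every alternative, the first claim is immediate. Taking $q=1$ in (A.5) shows that $m_{J_0}<2$. The inequality $D\le\Lambda\mathbf 1\{D>0\}+\exp(D-\Lambda)$ then gives

$$\mathbb E|\mathcal I\triangle J_0|\le2\Lambda\varepsilon+4\exp(6-\Lambda)\le2\Lambda\varepsilon+34\alpha\le20\Lambda(\varepsilon+\alpha).$$

*Case 2: $\varepsilon\ge1/2$.* Let $J_0$ minimise $m_J$, and call the minimum $m$. Take the least $r\ge0$ with $2^{-r}m\le2\Lambda$. Since $m\le K$, we have $r<\rho$. By (A.5),

$$2^{-r}\,\mathbb E|\mathcal I\triangle J_0|\le8\Lambda+2\le20\Lambda\varepsilon .$$

If $r=0$, the first claim is again immediate. If $r\ge1$, then $2^{-r}m>\Lambda$, and every $J$ satisfies

$$\mathbb P(J\cap R_r=\mathcal I\cap R_r)=\mathbb E(1-2^{-r})^{2D}\le2\exp(-\Lambda)\le\alpha\eta .$$

This proves the first claim in the remaining case. ∎
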